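# THE LIMIT OF ACCURACY OF THE EQUAL-WEIGHT DIRECT METHOD IN THE CALCULUS OF VARIATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the integral $\int_0^1L(t,x,\dot x)\,dt$, a uniform grid with step $h=1/N$, and the discretization $h\sum_{k\in\mathcal J}L(t_k,Z_k,A_kZ)$ of Levin, Nediak and Ben-Israel, with any set $\mathcal J$ of grid points and any matrix $A$. On a fixed class of quadratic Lagrangians with analytic data, every such scheme has worst-case nodal error at least $h^{(1+o(1))\log_2N}$. For a set of values of $N$ with gaps $O(N^{3/4})$, we construct schemes that attain this accuracy at every nondegenerate smooth local minimizer of every analytic Lagrangian. For prime $N$ the best exponent has the smaller order $\log N/\log\log N$. If all interior grid points are used, the order of convergence is at most 2. We also show that the least number of rational nodes in an equal-weight quadrature formula of degree $d$ on $[0,1]$ is $2^{(1+o(1))d}$.

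*Mathematics Subject Classification.* Primary 49M25, 65L12; Secondary 65D32, 11D72.

*Key words and phrases.* Direct methods, order barriers, equal-weight quadrature, rational designs.

## 1. Introduction

The direct method of Levin, Nediak and Ben-Israel [11] replaces the problem

$$\int_0^1L(t,x,\dot x)\,dt\to\min,\qquad x(0)=x_0,\quad x(1)=x_1\qquad(x_0,x_1\in\mathbb R^p)\tag{1}$$

by

$$h\sum_{k\in\mathcal J}L(t_k,Z_k,A_kZ)\to\min,\qquad Z_0=x_0,\quad Z_N=x_1.\tag{2}$$

Here $h=1/N$, $t_k=kh$, and $A_k$ is a row of a difference matrix $A$. The set $\mathcal J\subset\{0,\dots,N\}$ may be any set that omits an endpoint [11, Definition 1]. Let $\mathcal I=\mathcal J\setminus\{0,N\}$, and let $A^{\mathcal I}$ consist of the columns of $A$ indexed by $\mathcal I$. The error bounds of [11] assume stability and, for $x\in C^{\nu+1}$ sampled on the grid,

$$Ax=\dot x+O(h^\nu)\ \text{ on }\mathcal J,\qquad(A^{\mathcal I})^Tx=-\dot x+O(h^\nu)\ \text{ on }\mathcal I.\tag{3}$$

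The bounds improve without limit as $\nu$ grows, but a matrix is exhibited only for $\nu=1$.

In this paper we determine how accurate (2) can be. Let $\mathcal E(N)$ be the least worst-case nodal error, over all $\mathcal J$ and $A$, for the Lagrangians $\dot x^2+(x-f(t))^2$ with $f$ in a fixed ball of analytic functions (see §2). We prove that

$$\mathcal E(N)\ge h^{(1+o(1))\log_2N},\tag{4}$$

with equality along a set of integers that meets $[T,T+T^{3/4}]$ for every large $T$. The schemes attaining (4) do not depend on $L$. They have the same accuracy for any analytic Lagrangian, at any smooth extremal with coercive second variation. For prime $N$ we determine the best exponent up to a factor 3: it has order $\log N/\log\log N$.

These schemes discard about half of the grid. Discarding points is necessary. For $\mathcal I=\{1,\dots,N-1\}$, the setting of [11, Theorem 2], no matrix satisfies (3) with $\nu\ge2$, and none gives a worst-case error $o(h^2)$. Our results are asymptotic, and concern the solution of (2) rather than the iteration used to compute it.

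With free nodes and weights, variational discretizations can converge geometrically [8]. The familiar barrier for equispaced data [14] is root-exponential and comes from stability. The bound (4) assumes neither stability nor consistency, and comes from the arithmetic of equal weights.

The closest earlier work is on equal-weight quadrature of degree $d$. With real nodes, the least number of nodes has order $d^2$, a result going back to Bernstein (see [10]). Cui, Xia and Xiang [5] proved that formulas with rational nodes exist for every $d$. Sizes of such *rational designs* for classical weights and on spheres are studied in [4, 12, 13]. We show that on $[0,1]$ the least size is $2^{(1+o(1))d}$, and we know of no earlier determination of this growth. A 2-adic threshold near $2^d$ occurs in Arkhipov's work [1] on the Hilbert–Kamke equations, for the worst right-hand sides. Here the right-hand sides are prescribed, and the denominator must also be kept near $2^d$. Freiman and Litsyn [6] count subsets of a grid with balanced moments, for fixed degree as $N\to\infty$. We need the degree to grow like $\log_2N$.

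## 2. Discretization Schemes

Let $\mathcal P_d$ be the space of real polynomials of degree at most $d$. In §§2–4 all constants are absolute.

**Definition 1.** *A scheme consists of a set $\mathcal J\subset\{0,\dots,N\}$ with $\mathcal I\ne\emptyset$, and a real matrix $A$ with rows indexed by $\mathcal J$ and columns by $\mathcal I\cup\{0,N\}$. The unknowns in (2) are $Z_k$, $k\in\mathcal I$.*

Thus the unknowns sit where [11] imposes the stationarity equations. We test schemes on the model problems

$$L=\dot x^2+(x-f(t))^2,\qquad x(0)=x(1)=0.\tag{5}$$

The exact and discrete solutions $y$ and $Z$ are unique, and satisfy

$$-\ddot y+y=f,\qquad\big((A^{\mathcal I})^TA^{\mathcal I}+\mathrm{Id}\big)Z=(f(t_k))_{k\in\mathcal I}.\tag{6}$$

Let $\mathcal F$ be the set of functions that are holomorphic and bounded by 1 in the disc $|t|<2$, and real for real $t$. Put

$$\mathcal E(\mathcal J,A)=\sup_{f\in\mathcal F}\max_{k\in\mathcal I}|Z_k-y(t_k)|,\qquad\mathcal E(N)=\inf_{\mathcal J,A}\mathcal E(\mathcal J,A).$$

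**Definition 2.** *The set $\mathcal I$ is $d$-balanced if $\sum_{k\in\mathcal I}\Phi'(t_k)=0$ for every $\Phi\in\mathcal P_{d+1}$ divisible by $t^2(1-t)^2$.*

The following lemma eliminates the matrix from the problem.

**Lemma 1.** *Let $\Phi_j=t^{j+1}(1-t)^2$, $j\ge1$. Every scheme satisfies*

$$\Big|h\sum_{k\in\mathcal I}\Phi_j'(t_k)\Big|\le C4^j\,\mathcal E(\mathcal J,A).\tag{7}$$

*If $\mathcal I$ is not $d$-balanced, then $\mathcal E(\mathcal J,A)\ge C^{-1}4^{-d}h^{d+1}$.*

*Proof.* Take $y_1=t(1-t)$, $y_2=t^jy_1$ and $f_i=-\ddot y_i+y_i$. Let $Z^1,Z^2$ be the discrete solutions. The matrix in (6) is symmetric, so

$$\sum_{k\in\mathcal I}\big(f_1(t_k)Z^2_k-f_2(t_k)Z^1_k\big)=0.$$

On the other hand,

$$f_1y_2-f_2y_1=(y_1\dot y_2-\dot y_1y_2)'=j\Phi_j'.$$

In the disc, $f_1=O(1)$ and $f_2=O(4^j)$. Since the error is linear in $f$, subtraction gives (7). If $\mathcal I$ is not $d$-balanced, then $\sum_{\mathcal I}\Phi_j'(t_k)$ is a nonzero integer multiple of $h^{j+2}$ for some $j\le d-2$. □

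**Example 1** (The full grid)**.** Let $\mathcal I=\{1,\dots,N-1\}$. The Euler–Maclaurin formula gives $h\sum_{\mathcal I}\Phi_2'(t_k)=(h^2-h^4)/6$. By (7), $\mathcal E(\mathcal J,A)\ge ch^2$ for every $A$, with $c>0$.

Moreover, applying (3) to $x=t(1-t)$ and $y=1-t$, and computing $y^TAx$ in two ways, gives $h\sum_{\mathcal J}(xy)'(t_k)=O(h^\nu)$. The left side equals $(h^2\pm h)/2$, according as $0\in\mathcal J$ or not. Hence (3) is impossible for $\nu\ge2$. This last obstruction is familiar from summation by parts, where it is removed by weights near the boundary [9].

## 3. Lower Bound for the Error

For a prime $q$, let $v_q$ and $|\cdot|_q$ be the $q$-adic valuation and absolute value. A rational number is *$q$-integral* if its valuation is nonnegative. For $d\ge1$ put

$$\chi(x)=\sum_{j=1}^d(-2)^{j-1}\binom xj,\qquad\delta=2d\,2^{-d}.$$

For $g\in\mathbb Q[x]$ and a parity class $\mathcal C\subset\mathbb Z$, write $\|g\|_{\mathcal C}=\sup_{k\in\mathcal C}|g(k)|_2$.

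**Lemma 2.** *(a) If $\deg g\le d$ and $c\in\mathcal C$, then*

$$\Big\|\frac{g(x)-g(c)}{x-c}\Big\|_{\mathcal C}\le2d\,\|g\|_{\mathcal C}.$$

*(b) For every integer $k$, $|\chi(k)-1_{\rm odd}(k)|_2\le2^{-d}$ and $|\chi'(k)|_2\le\delta$.*

*Proof.* (a) Write $g(c+2u)=\sum_{j\le d}g_j\binom uj$. The $g_j$ are finite differences of values of $g$ on $\mathcal C$, so $|g_j|_2\le\|g\|_{\mathcal C}$. The quotient is $\sum_{j\ge1}\frac{g_j}{2j}\binom{u-1}{j-1}$, and $|1/(2j)|_2\le2d$.

(b) For $k\ge0$, expanding $(1-2)^k$ gives $1_{\rm odd}(k)=\sum_{j\ge1}(-2)^{j-1}\binom kj$. This proves the first estimate, which extends to $k<0$ by 2-adic continuity. For the second, apply (a) to $\chi$ or $\chi-1$ with $c=k$, and evaluate at $k$. □

**Lemma 3.** *Let $d$ be sufficiently large, and let $\mathcal I$ be nonempty and $d$-balanced. Then*

*(a) $N\ge2^d/(4d^2)$;*

*(b) if $N$ is a prime greater than $d$, then $3\log N\ge d\log d-O(d)$.*

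*Proof.* In the variable $x=Nt$, the hypothesis reads

$$\sum_{k\in\mathcal I}\Phi'(k)=0\quad\text{for all }\Phi\in\mathcal P_{d+1}\text{ divisible by }x^2(x-N)^2.\tag{8}$$

(a) If $N$ and all $k\in\mathcal I$ are even, we can halve them without changing the nodes. We may therefore assume that $N$ or some $k\in\mathcal I$ is odd.

*Even $N$.* Define

$$\chi_1=\frac{\chi}{x},\qquad\chi_2=\frac{\chi_1-\chi_1(N)}{x-N},\qquad\chi_3=\frac{\chi_2-\chi_2(N)}{x-N}.$$

Lemma 2, on the even integers, bounds $|\chi_1(N)|_2$ and $|\chi_2(N)|_2$ by $2d\delta$. Hence the polynomial

$$\Phi=x^2(x-N)^2\chi_3=x\chi-\chi_1(N)x^2-\chi_2(N)x^2(x-N)$$

satisfies $|\Phi'(k)-1_{\rm odd}(k)|_2\le2d\delta$ for all integers $k$. By (8), the number of odd elements of $\mathcal I$ has 2-adic absolute value at most $2d\delta$. This number is positive, so it is at least $2^d/(4d^2)$.

*Odd $N$.* Consider the integer

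$$K=6\sum_{k\in\mathcal I}k(N-k),\qquad0<K\le N^3.$$

Put $F=3Nx^2-2x^3-N^3\chi$. By Lemma 2, the numbers $F(0),F'(0),F(N),F'(N)$ have 2-adic absolute value at most $\delta$. Since $N$ is odd, so do the coefficients of the cubic Hermite interpolant $\Theta$ of these data. Applying (8) to $F-\Theta$ gives

$$|K|_2\le\delta.\tag{9}$$

We next find odd divisors of $K$. A polynomial in $\mathcal P_d$ that vanishes at $0$ and $1$ and has integral zero is one of the $\Phi'$ in Definition 2. Subtracting a suitable constant from $g$, we obtain

$$\sum_{k\in\mathcal I}k(N-k)g(t_k)=K\int_0^1t(1-t)g(t)\,dt,\qquad g\in\mathcal P_{d-2}.\tag{10}$$

Let $q\ge5$ be prime. We claim that $q^s\mid K$ whenever $s\in\{1,2\}$ and $sq<d$.

If $q\nmid N$, take $g=t^{q-2}$ for $s=1$, and $g=t^{q-2}(t^q-t)/q$ for $s=2$. The left side of (10) is $q$-integral by Fermat's theorem. The two integrals are

$$\frac1{q(q+1)}\qquad\text{and}\qquad\frac1q\Big(\frac1{2q(2q+1)}-\frac1{(q+1)(q+2)}\Big).$$

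They have valuation $-s$, so $q^s\mid K$.

If $q\mid N$, take $g=(1-(Nt)^{q-1})^s$. Every term $k(N-k)(1-k^{q-1})^s$ is divisible by $q^s$. The integral is congruent to $1/6$ modulo $q$, because $\int_0^1t(1-t)(Nt)^j\,dt=N^j/((j+2)(j+3))$ has positive valuation for $j=q-1$ and $j=2q-2$. Again $q^s\mid K$.

By (9), the claim and the prime number theorem,

$$N^3\ge K\ge\frac{2^d}{2d}\prod_{5\le q<d}q\prod_{5\le q<d/2}q=(2e^{3/2})^{(1+o(1))d}.$$

Since $2e^{3/2}>8$, we get $N\ge2^d$ for large $d$.

(b) The number $\gamma_j=\int_0^1\binom tj\,dt$ is the coefficient of $Y^j$ in

$$\Gamma(Y)=\frac Y{\log(1+Y)}=\Big(\sum_{i\ge1}\frac{(-Y)^{i-1}}i\Big)^{-1}.\tag{11}$$

For a prime $q$ we have $v_q(i)\le(i-1)/(q-1)$, with equality only for $i=1,q$. Substitute $Y=\varpi X$, where $\varpi^{q-1}=q$. The sum in (11) becomes $1\pm X^{q-1}$ modulo $\varpi$. Inverting, we find $v_q(\gamma_j)=-j/(q-1)$ whenever $(q-1)\mid j$.

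For $q\le d$, let $j$ be the largest multiple of $q-1$ not exceeding $d$. Take $g=\binom{t-2}{j-2}$ in (10). The left side is $q$-integral since $q\nmid N$, and the right side is $-Kj(j-1)\gamma_j$. Thus

$$v_q(K)\ge\frac d{q-1}-1-\frac{\log d}{\log q}.$$

Multiply by $\log q$ and sum over $q\le d$. The estimates of Mertens and Chebyshev give $\log K\ge d\log d-O(d)$. □

**Theorem 1** (Lower Bound)**.** *There is a constant $C$ such that, for all large $N$,*

$$\mathcal E(N)\ge h^{\log_2N+C\log\log N}.$$

*For prime $N\to\infty$, $\ \mathcal E(N)\ge h^{(3+o(1))\log N/\log\log N}$.*

*Proof.* By Lemma 3(a), no nonempty set is $d$-balanced for $d=\lceil\log_2N+3\log_2\log_2N\rceil$. By Lemma 3(b), the same holds for $d=\lfloor(3+\epsilon)\log N/\log\log N\rfloor$ when $\epsilon>0$ is fixed and $N$ is a large prime. Apply Lemma 1. □

## 4. Construction of the Nodes

We obtain $\mathcal J$ by rounding real quadrature weights to 0 and 1, while preserving $m$ moments exactly. Throughout this section $m$ exceeds a sufficiently large constant, and

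$$R=\lceil\sqrt{m\log m}\,\rceil,\qquad Q=\operatorname{lcm}(1,\dots,R)=e^{O(R)}.$$

Identify a polynomial $w=\sum w_kz^k$ with the measure having mass $w_k$ at $k$. The norms $\|w\|_1$ and $\|w\|_\infty$ refer to its coefficients. The measure annihilates $\mathcal P_{m-1}$ exactly when $(1-z)^m\mid w$. For a signed measure $\mu$ on $[0,N]$, put

$$\|\mu\|_*=\sup\Big\{\Big|\int g\,d\mu\Big|:\ g\in C^m[0,N],\ \max|g^{(m)}|\le1\Big\}.$$

If $\mu$ annihilates $\mathcal P_{m-1}$ and is supported in an interval of length $\ell$, Taylor's formula gives

$$\|\mu\|_*\le\ell^m\|\mu\|_1.\tag{12}$$

The next lemma uses the quadratically spaced filter of Güntürk [7].

**Lemma 4.** *(a) For $0\le c\le1$, the weights determined by*

$$g(0)=\sum_{i=0}^{m-1}\lambda_i(c)\,g(c+30i^2),\qquad g\in\mathcal P_{m-1},$$

*satisfy $\sum_i|\lambda_i(c)|\le5/4$.*

*(b) For positive integers $a,M$ there is a real polynomial $H_{a,M}$ of degree at most $30m^2aM$ with*

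$$H_{a,M}(0)=0,\qquad(1-z^a)^m\mid1-H_{a,M},\qquad\|H_{a,M}\|_1\le\frac54,\qquad\|H_{a,M}\|_\infty\le\frac5{4M}.$$

*Proof.* (a) Lagrange's formula gives $0<\lambda_0=\prod_{j=1}^{m-1}(1+c/(30j^2))\le e^{1/15}$. For $i\ge1$ it gives

$$|\lambda_i|\le\frac{e^{1/15}}{30i^2}\prod_{\substack{1\le j<m\\j\ne i}}\frac{j^2}{|j^2-i^2|}=\frac{e^{1/15}}{30i^2}\cdot\frac{2\,((m-1)!)^2}{(m-1-i)!\,(m-1+i)!}\le\frac{e^{1/15}}{15i^2}.$$

The sum is at most $e^{1/15}(1+2/15)<5/4$.

(b) Take

$$H_{a,M}=\frac1M\sum_{l=1}^M\sum_{i=0}^{m-1}\lambda_i(1)\,z^{al(1+30i^2)}.$$

By (a), each inner sum is congruent to 1 modulo $(1-z^{al})^m$. Each $i$ contributes to a given coefficient for at most one $l$, which gives the last bound. □

Part (a) of the next lemma adapts Atkinson's product [2]. Part (b) is the classical pigeonhole argument for the Prouhet–Tarry–Escott problem (see [3]).

**Lemma 5.** *(a) There is $G\in\mathbb Z[z]$, with $G(0)=1$ and leading coefficient $\pm1$, such that*

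$$(1-z)^m\mid G,\qquad G\mid(1-z^Q)^m,\qquad\deg G\le mR,\qquad\|G\|_1\le e^{O(R)}.$$

*(b) There is a multiple $P$ of $(1-z)^m$ with coefficients $P_i\in\{0,\pm1\}$, $P_0=1$ and $\deg P<m^3$.*

*Proof.* (a) Put $\beta=(m-R)/\binom R2$. Choose integers $c_j\ge\beta(R-j)$, $1\le j<R$, with sum $m$, and let $G=\prod_j(1-z^j)^{c_j}$. For $|z|=1$, the product $\prod_j|1-z^j|^{R-j}$ is the modulus of the Vandermonde determinant of $1,z,\dots,z^{R-1}$, and is therefore at most $R!$. Hence $|G|\le2^R(R!)^\beta=e^{O(R)}$ on the unit circle. This bounds every coefficient. The other properties are immediate.

(b) There are $2^{m^3}$ polynomials of degree less than $m^3$ with coefficients in $\{0,1\}$. The vector of their first $m$ moments takes at most $(m^{3m}+1)^m$ values. Subtract two with equal moments, and divide by the lowest term. □

Write $\mathcal Z=\mathbb Z[z]+G\,\mathbb R[z]$. To round elements of $\mathcal Z$, we combine the greedy quantizer of [7] with corrections reserved in advance, as in the absorbing method of combinatorics [15].

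**Lemma 6.** *There is a constant $C_1$ with the following property. Let $N\ge e^{C_1R}$, and let $w=\sum_{k<N}w_kz^k\in\mathcal Z$ have all $w_k\in[1/4,3/4]$. Then there is $b=\sum_{k<N}b_kz^k$ with $b_k\in\{0,1\}$, $b_0=1$ and*

$$\|w-b\|_*\le Ne^{O(mR)}.$$

*Proof.* Put $H=H_{Q,10}$, $D=300m^2Q$ and $B=3+\|G\|_1$. Both $D$ and $B$ are $e^{O(R)}$.

*Step 1: reserved positions.* For each integer $x\in[N-D,N-1]$ and each sign $\sigma$, we choose $B$ *corrections*

$$\sigma z^xP(z^{-j}),\qquad j>D.$$

Such a correction *reserves* the positions $x-ij$ with $i\ge1$ and $P_i\ne0$. We choose the values of $j$ successively, so that all reserved positions are more than $D$ apart.

At most $2BDm^3$ positions are ever reserved, and each excludes at most $m^3(2D+1)$ values of the next $j$. Thus we can always take $j\le e^{O(R)}$. For large $C_1$, all reserved positions lie in $(D,N-D)$. At a reserved position $x-ij$ prescribe the bit $(1+\sigma P_i)/2$. Also reserve position 0, with bit 1.

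*Step 2: rounding.* Set $v_k=0$ for $k<0$. For $0\le k<N-D$ define

$$\theta_k=w_k+\sum_{j=1}^DH_jv_{k-j},\qquad v_k=\theta_k-b'_k.$$

Here $b'_k$ is the prescribed bit if $k$ is reserved, and otherwise a point of $\{0,1\}$ nearest to $\theta_k$.

We claim that $|v_k|\le3/2$ at reserved positions and $|v_k|\le1/2$ elsewhere. At most one of the preceding $D$ positions is reserved, so by induction

$$\Big|\sum_jH_jv_{k-j}\Big|\le\frac12\cdot\frac54+\frac18=\frac34.$$

Hence $\theta_k\in[-1/2,3/2]$, which proves the claim.

Let $b'$ and $v$ be the polynomials with these $N-D$ coefficients. By construction,

$$w=b'+(1-H)v+z^{N-D}\rho,\qquad\deg\rho<D,\quad\|\rho\|_\infty\le3.\tag{13}$$

*Step 3: the remainder.* Since $G\mid1-H$, we have $z^{N-D}\rho\in\mathcal Z$. The identity $f=Gf+\frac{1-G}z\,zf$ shows that $zf\in\mathcal Z$ implies $f\in\mathcal Z$. Therefore $\rho\in\mathcal Z$.

Division by $G$ in $\mathbb Z[z]$ now gives $\rho=a+Gu$, where $a\in\mathbb Z[z]$ and both terms have degree less than $D$. Moving the integer parts of the coefficients of $u$ into $a$, we may assume that $\|u\|_\infty\le1$. Then $\|a\|_\infty\le B$.

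At each position $x\ge N-D$, the coefficient of $b'+z^{N-D}a$ is an integer of modulus at most $B$. Cancel it by subtracting that many corrections of the same sign. Each subtraction flips the bits reserved for that correction, and changes no other coefficient below $N-D$. The result $b$ has coefficients in $\{0,1\}$, and $b_0=1$. By (13),

$$w-b=(1-H)v+z^{N-D}Gu+(\text{at most }BD\text{ corrections}).$$

The corrections, and the translates of $1-H$ and $G$ that occur here, annihilate $\mathcal P_{m-1}$. They are supported in subintervals of $[0,N]$ of length $e^{O(R)}$. Applying (12) to each gives the estimate. □

**Lemma 7.** *There is a constant $C_2$ such that the following holds with $\Lambda_m=e^{C_2R}$. Suppose that integers $N,n$ satisfy*

$$N\ge2^m\Lambda_m,\qquad\frac25\le\frac nN\le\frac35,\qquad\frac nN\int_0^N\binom xj\,dx\in\mathbb Z\quad(0\le j<m).\tag{14}$$

*Then there is $\mathcal J\subset\{0,\dots,N-1\}$, with $0\in\mathcal J$ and $|\mathcal J|=n$, such that*

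$$\Big|\frac1n\sum_{k\in\mathcal J}f(t_k)-\int_0^1f\,dt\Big|\le(\Lambda_mh)^m\max|f^{(m)}|,\qquad f\in C^m[0,1].\tag{15}$$

*Proof.* We first construct real weights close to 1. Put $\bar\lambda_i=\int_0^1\lambda_i(c)\,dc$, so that $\sum\bar\lambda_i=1$ and $\sum|\bar\lambda_i|\le5/4$. For $g\in\mathcal P_{m-1}$,

$$\int_{k-1}^kg\,dx=\sum_i\bar\lambda_i\,g(k+30i^2)=\sum_i\bar\lambda_i\,g(k-1-30i^2).$$

Add the first formula over $1\le k\le N/2$ and the second over $N/2<k\le N$. The resulting weights are bounded by $5/2$, and equal 1 except within $O(m^2)$ of $0$, $N/2$ and $N$. They therefore form a polynomial $\sum_{k<N}z^k+\omega$, with $\deg\omega<N$ and $\|\omega\|_1=O(m^2)$.

Choose an integer $M=O(m^2)$ with $M>13\|\omega\|_1$. Replace each monomial $z^k$ of $\omega$ by $z^kH_{1,M}(z)$ if $k\le N/2$, and by $z^kH_{1,M}(1/z)$ otherwise. We obtain weights $\tilde w_k\in[0.9,1.1]$, $0\le k<N$. Applying (12) to each cell and each replacement gives

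$$\|\tilde w-dx\|_*\le Ne^{O(m\log m)}.\tag{16}$$

We next move the weights into $\mathcal Z$. Put $\alpha=n/N$. By (14), the first $m$ Taylor coefficients of $\alpha\tilde w$ at $z=1$ are integers. Thus $\alpha\tilde w=a+(1-z)^mu$, with $a\in\mathbb Z[z]$ and $u\in\mathbb R[z]$. Reduce $u$ modulo $G/(1-z)^m$, and take the fractional parts of the coefficients. This gives $u_0$ with

$$\deg u_0<mR-m,\qquad\|u_0\|_1\le mR,\qquad\alpha\tilde w-(1-z)^mu_0\in\mathcal Z.$$

The coefficients of $(1-z)^mu_0$ may be as large as $2^m$, so we spread them out. With $M'=20\cdot2^mmR$, put

$$w=\alpha\tilde w-(1-z)^mu_0H_{Q,M'}.$$

Since $G\mid1-H_{Q,M'}$, we have $w\in\mathcal Z$. The subtracted term has degree at most $2^me^{O(R)}$, which is less than $N$ for large $C_2$. Its coefficients have modulus at most $2^mmR\cdot5/(4M')=1/16$. Hence $w_k\in[1/4,3/4]$.

An $m$th finite difference of $g$ is bounded by $\max|g^{(m)}|$, so

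$$\|w-\alpha\tilde w\|_*\le\|u_0H_{Q,M'}\|_1\le2mR.$$

Lemma 6 and (16) now give $b$ with $\|b-\alpha\,dx\|_*\le Ne^{O(mR)}$. Let $\mathcal J$ be its support. Finiteness of this norm forces $|\mathcal J|=n$. Taking $g(x)=f(x/N)$ gives (15) for large $C_2$. □

Let $m(N)$ be the largest $m$ for which (14) holds with some $n$. Clearly $m(N)\le\log_2N$.

**Lemma 8.** *(a) As $N\to\infty$, $\ m(N)\ge(1-o(1))\log N/\log\log N$.*

*(b) For every $T\ge2^m\Lambda_m$, conditions (14) hold for some $N\in[T,T+T^{3/4}]$ and some $n$.*

*Proof.* (a) Expanding $\binom xj$ in powers of $x$ shows that the last condition in (14) holds whenever $n$ is a multiple of

$$m!\operatorname{lcm}(1,\dots,m)=e^{m\log m+O(m)}.$$

For fixed $\epsilon\in(0,1)$ and $m=\lfloor(1-\epsilon)\log N/\log\log N\rfloor$, both this number and $2^m\Lambda_m$ are $o(N)$.

(b) For a prime $q$, let $a_q$ be the least positive integer with $q^{a_q}(q-1)\ge m$. Put

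$$N_0=\prod_{q<m/2+1}q^{a_q},\qquad n_0=\prod_{m/2+1\le q\le m}q.$$

Here $q^{a_q}\le2m$, and $a_q=1$ for $q\ge\sqrt m+1$. By the prime number theorem, both products are $e^{(1/2+o(1))m}$. As $e^{1/2}<2^{3/4}$, both are less than $T^{3/4}$. We can thus choose a multiple $N$ of $N_0$ in $[T,T+T^{3/4}]$, and a multiple $n$ of $n_0$ in $[2N/5,3N/5]$.

With $Y=(1+X)^N-1$ and $\Gamma$ as in (11),

$$\sum_{j\ge0}X^j\,\frac1N\int_0^N\binom xj\,dx=\Gamma(Y).$$

It remains to show that $n\Gamma(Y)$ is $q$-integral modulo $X^m$ for every prime $q$. Only the terms $i\le m$ of (11) matter, so this is clear for $q>m$.

If $q\mid n_0$, the sum in (11) is $U\pm Y^{q-1}/q$, where $U$ is $q$-integral with constant term 1. Since $Y^{2(q-1)}\equiv0\pmod{X^m}$, its inverse is $U^{-1}\mp U^{-2}Y^{q-1}/q$. Multiplication by $n$ removes the denominator $q$.

If $q\mid N_0$, then $Y$ is divisible by $X^{q^{a_q}}$ modulo $q$. Hence $Y^{q-1}$ is divisible by $q$ modulo $X^m$. Since $v_q(i)\le\lfloor(i-1)/(q-1)\rfloor$, the sum in (11) is $q$-integral. Its constant term is 1, so its inverse is $q$-integral as well. □

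For each large $T$, apply Lemma 8(b) with the largest $m$ such that $2^m\Lambda_m\le T$. Let $\mathcal N$ be the set of the resulting integers $N$. It meets $[T,T+T^{3/4}]$ for every large $T$, and

$$m(N)=(1-o(1))\log_2N\qquad(N\in\mathcal N).\tag{17}$$

## 5. Convergence to the Extremal

Let $\mathcal J$ be given by Lemma 7, and let $2\le r\le n$. Identify functions with their samples, and write

$$\langle V,W\rangle=\frac1n\sum_{k\in\mathcal J}V_k\cdot W_k,\qquad\|V\|^2=\langle V,V\rangle.$$

For $p>1$, the following construction is applied to each component. Every vector $Z$ on $\mathcal I\cup\{0,N\}$ has a unique decomposition

$$Z=u+\eta,\qquad u\in\mathcal P_r,\quad\eta_0=\eta_N=0,\quad\eta\perp\mathcal P_{r-2}.$$

Indeed, the endpoint values fix $u$ up to a term $t(1-t)g$ with $g\in\mathcal P_{r-2}$, and the form $\langle t(1-t)g,g\rangle$ is positive definite on that space. Define $A$ by

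$$AZ=\dot u+N\hat\eta,\qquad\hat\eta_k=\frac{\eta_k}{t_k}\quad(k\in\mathcal I),\qquad\hat\eta_0=-\sum_{k\in\mathcal I}\frac{\eta_k}{t_k}.\tag{18}$$

This dense matrix differentiates the polynomial part and penalizes the remainder. For $\psi\in\mathcal P_{r-1}$ we have $\langle\hat\eta,\psi\rangle=\langle\eta,(\psi-\psi(0))/t\rangle=0$. Consequently

$$\|AZ\|^2=\|\dot u\|^2+N^2\|\hat\eta\|^2\ge\|\dot u\|^2+N^2\|\eta\|^2,\tag{19}$$

$$\langle\psi,AZ\rangle+\langle\dot\psi,Z\rangle=\langle(\psi\cdot u)',1\rangle.\tag{20}$$

For each large $N$, let $(\mathcal J_N,A^{(N)})$ be this scheme with $m=m(N)$ and $r=\lceil\log^3N\rceil$. The convergence theorem uses two conditions on problem (1).

**(H1) Analyticity:** The Euler–Lagrange boundary value problem has a solution $y\in C^2$, and $L(t,x,v)$ is real analytic near the curve $\{(t,y(t),\dot y(t)):0\le t\le1\}$.

**(H2) Nondegeneracy:** Along this curve $L_{vv}$ is positive definite, and there is $c>0$ such that, for all $\zeta\in H^1_0$,

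$$\mathcal Q(\zeta):=\int_0^1\big(L_{vv}\dot\zeta\cdot\dot\zeta+2L_{xv}\dot\zeta\cdot\zeta+L_{xx}\zeta\cdot\zeta\big)dt\ge c\int_0^1|\dot\zeta|^2dt.$$

**Theorem 2** (Attainment)**.** *Assume (H1) and (H2). For all large $N$, problem (2) with the scheme $(\mathcal J_N,A^{(N)})$ has a strict local minimizer $Z$ such that*

$$\max_{k\in\mathcal J_N}|Z_k-y(t_k)|\le h^{(1-o(1))m(N)}.$$

*Proof.* Write $A=A^{(N)}$. By (15) and Markov's inequality, every $\phi\in\mathcal P_{2r}$ satisfies

$$\Big|\langle\phi,1\rangle-\int_0^1\phi\,dt\Big|\le\varepsilon\max|\phi|,\qquad\varepsilon:=(8r^2\Lambda_mh)^m=h^{(1-o(1))m}.\tag{21}$$

In particular, the moments of the nodes converge to those of the uniform distribution. Hence the ordered nodes $s_1<\dots<s_n$ satisfy $\max_i|s_i-i/n|\to0$.

Call $W$ a *variation* if $W_0=W_N=0$. Write its decomposition as $W=\xi+\eta$, and put $V=AW$. Since $\xi(0)=0$, Markov's inequality gives $\max|\dot\xi|\le2r^2\|\dot\xi\|_{L^2}$. By (21), $\|\dot\xi\|=(1+o(1))\|\dot\xi\|_{L^2}$. Then (19) gives, for large $N$,

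$$\max|\xi|\le\|\dot\xi\|_{L^2}\le2\|V\|,\quad\|\eta\|\le h\|V\|,\quad\max|W|\le3\|V\|,\quad\max|V|\le\sqrt N\,\|V\|.\tag{22}$$

By (H1) and (H2), $y$ solves an analytic differential equation. Thus $y$ and the momentum $\psi=L_v(t,y,\dot y)$ are analytic on $[0,1]$, and $\dot\psi=L_x(t,y,\dot y)$. Choose polynomials $y_r$ and $\psi_r$, of degree less than $r$, that approximate them in $C^1$ within $O(e^{-\kappa r})$ for some $\kappa>0$. By an affine correction we may give $y_r$ the boundary values of $y$. Note that $Ay_r=\dot y_r$. Up to a constant factor, the objective in (2) is

$$S(W)=\frac1n\sum_{k\in\mathcal J}L\big(t_k,\ y_r(t_k)+W_k,\ \dot y_r(t_k)+A_kW\big).$$

*The gradient.* The integral of $(\psi_r\cdot\xi)'$ is zero. Therefore (20)–(22) give

$$S'(0)W=\langle\dot\psi_r,W\rangle+\langle\psi_r,V\rangle+O(e^{-\kappa r})\|V\|=O(r^2\varepsilon+e^{-\kappa r})\|V\|.$$

Since $r\ge\log^3N$ and $m\le\log_2N$, we have $|S'(0)W|\le\tau\|AW\|$ with $\tau=h^{(1-o(1))m}$.

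*The Hessian.* Let $\mathcal B$ be the ball of variations with $\|AW\|\le h$. By (22), the arguments of $L$ in $S$ differ from $(t_k,y(t_k),\dot y(t_k))$ by $o(1)$, uniformly on $\mathcal B$. At any point of $\mathcal B$, the second derivative of $S$ in a direction $W$ with $\|V\|=1$ is therefore

$$\langle L_{vv}V,V\rangle+2\langle L_{xv}V,\xi\rangle+\langle L_{xx}\xi,\xi\rangle+o(1),\tag{23}$$

with coefficients evaluated along the extremal.

Take any sequence of such directions as $N\to\infty$. Define $\zeta$ by $\zeta(0)=0$, with $\dot\zeta$ equal on $((i-1)/n,i/n)$ to the value of $V$ at $s_i$. Then $\|\dot\zeta\|_{L^2}=1$. For each fixed polynomial $\phi$, the orthogonality of $\hat\eta$ to $\mathcal P_{r-1}$ and (21) give

$$\int_0^1\dot\zeta\cdot\phi\,dt=\langle V,\phi\rangle+o(1)=\langle\dot\xi,\phi\rangle+o(1)=\int_0^1\dot\xi\cdot\phi\,dt+o(1).$$

The bounded sequence $\dot\zeta-\dot\xi$ thus tends weakly to zero in $L^2$. It follows that $\zeta-\xi\to0$ uniformly, and in particular $\zeta(1)\to0$. The functions $\zeta$ are equicontinuous, so (23) equals

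$$\mathcal Q(\zeta)+o(1)=\mathcal Q(\zeta-t\zeta(1))+o(1)\ge c-o(1).$$

As the sequence was arbitrary, $S''(W,W)\ge\frac c2\|AW\|^2$ throughout $\mathcal B$ for large $N$.

Hence $S$ is strictly convex on $\mathcal B$, and

$$S(W)-S(0)\ge\frac c4\|AW\|^2-\tau\|AW\|.$$

Its minimizer on $\mathcal B$ satisfies $\|AW\|\le4\tau/c<h$, and so is interior. By (22), $Z=y_r+W$ has nodal error $O(\tau+e^{-\kappa r})$. □

**Corollary 1.** *As $N\to\infty$ in $\mathcal N$,*

$$\mathcal E(N)=h^{(1+o(1))\log_2N}.$$

*As $N\to\infty$ through the primes,*

$$h^{(3+o(1))\log N/\log\log N}\le\mathcal E(N)\le h^{(1-o(1))\log N/\log\log N}.$$

*Proof.* The problems (5) satisfy (H1) and (H2), and their discrete objectives are strictly convex. Their Hessians do not depend on $f$. For $f\in\mathcal F$, their solutions are holomorphic and uniformly bounded in $|t|<2$. The proof of Theorem 2 is therefore uniform over $\mathcal F$. Combine it with (17), Lemma 8(a) and Theorem 1. □

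We have not determined the constant in the exponent for prime $N$.

## 6. Further Consequences

The same lemmas determine the exponential growth of rational interval designs.

**Theorem 3** (Rational Nodes)**.** *Let $d\ge1$, and suppose that rational numbers $s_1,\dots,s_n$, not necessarily distinct, satisfy*

$$\frac1n\sum_{i=1}^nf(s_i)=\int_0^1f\,dt,\qquad f\in\mathcal P_d.\tag{24}$$

*Then $n\ge2^{d-1}/d$. Conversely, for all large $d$ there is a formula (24) with distinct nodes in $[0,1)$, whose number and common denominator are both at most $2^{d+O(\sqrt{d\log d})}$.*

*Proof.* Let $N$ be the least common denominator, and put $k_i=Ns_i$. Then

$$\sum_i\Phi'(k_i)=\frac nN\big(\Phi(N)-\Phi(0)\big),\qquad\Phi\in\mathcal P_{d+1}.$$

If $N$ is odd, take $\Phi=\chi$. Lemma 2 gives $|n|_2\le\delta$.

If $N$ is even, take $\Phi=x\chi$. Lemma 2 shows that the number of odd $k_i$ has 2-adic absolute value at most $\delta$. This number is positive, by the minimality of $N$.

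In both cases $n\ge1/\delta$. The converse follows from Lemmas 7 and 8(b), with $m=d+1$ and $T=2^m\Lambda_m$. □

**Example 2** (Newton–Cotes formulas)**.** The two cases of this proof are visible in the classical rules of degree 5, read as formulas with repeated nodes. For $N=4$ the multiplicities are $7,32,12,32,7$, and the odd nodes carry $2^6$. For $N=5$ they are $19,75,50,50,75,19$, and the total is $2^5\cdot9$.

**Example 3** (Banded matrices of every order)**.** In contrast with Example 1, conditions (3) can be met for every $\nu$ on a subset of the grid.

Fix $r=\nu+1$ and a large $m\ge2r$. Lemmas 7 and 8 give a set $\mathcal J_1$ on a grid with $N_1$ steps. Let $\tilde A$ be its matrix (18). It differentiates $\mathcal P_r$ exactly, and (15) and (20) give

$$\langle\psi,\tilde AZ\rangle+\langle\dot\psi,Z\rangle=\psi(1)Z_{N_1}-\psi(0)Z_0,\qquad\psi\in\mathcal P_\nu.$$

For $N=sN_1$, repeat $\mathcal J_1$ on $s$ consecutive blocks, and let $A$ act as $s\tilde A$ on each block. When these identities are added over the blocks, the boundary terms telescope. Hence both relations in (3) hold without error on $\mathcal P_\nu$. The matrix has fixed bandwidth and entries $O(1/h)$, so Taylor's formula gives (3) for every $x\in C^{\nu+1}$, as $N\to\infty$ through the multiples of $N_1$.
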